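# Polylogarithmic Feature Thresholds for Generalized Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian quadrature (GBQ) makes kernel means tractable by replacing a kernel with $R$ random Fourier features. We ask how large $R$ must be for GBQ to return the posterior of the integral that the exact kernel would have returned. For a Matérn-$\nu$ kernel in dimension $d$ and $n$ noisy observations at uniform random nodes, the threshold is $R=(\log n)^{\kappa+o(1)}$. The exponent depends on the integration measure: $\kappa=d$ for the uniform measure, $\kappa=d+\nu$ for a Gaussian, and $\kappa=d+2\nu$ for a Student-t. Above the threshold, the Kullback–Leibler divergence between the two posteriors vanishes. Below it, the risk is polynomially worse, with an exponent that we compute, and the coverage of credible intervals tends to zero. These savings require the same features in the Gram matrix and the kernel mean. Sampling only one of the two, or sampling the density of the measure, raises the requirement to at least order $n$.

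## 1 INTRODUCTION

Bayesian quadrature (BQ) places a Gaussian process (GP) prior on an integrand and reports the induced posterior of its integral (O'Hagan, 1991). The posterior mean is a weighted sum of observations,

$$\int f\,dP\approx\sum_{i=1}^n w_iy_i,$$

whose weights depend on a Gram matrix and on a kernel mean. The kernel mean is rarely available in closed form. Warren, Oliveira, and Ramos (2022) removed this obstacle with GBQ, which substitutes random Fourier features (RFFs) for the kernel. For Gaussian measures, they also substitute RFFs for the density.

One might expect this substitution to be expensive. With noisy data the posterior of the integral has width of order $n^{-1/2}$, while $R$ features perturb the kernel mean by order $R^{-1/2}$. This suggests taking $R\gg n$, and the error bound of Warren et al. tends to zero only when $R\gg n^2$.

However, those authors also report an observation that their bound does not explain. Approximating both the Gram matrix and the kernel mean worked well, whereas approximating just one of them was unstable. This suggests that the two errors cancel. How complete is the cancellation, and how many features does GBQ need once it is taken into account?

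We show that the cancellation is worth an exponential saving. The GBQ weights are the values of a trigonometric sum that tries to fit the *density of the measure*. It is this fit that has to be highly accurate, and a crude approximation of the kernel is enough.

**Contributions**

- We prove that $C(\log n)^{\kappa}\log\log n$ plain random features reproduce the exact BQ posterior, for every Matérn kernel in every dimension.
- We prove that the exponent $\kappa$ cannot be lowered, and we determine the polynomial order of the risk below the threshold.
- We prove that both mismatched estimators, and the estimator with a sampled density, fail with $o(n)$ features.

## 2 RELATED WORKS

RFFs are due to Rahimi and Recht (2007). Briol et al. (2015) tested them in BQ, and Warren et al. (2022) and Warren and Ramos (2024) built quadrature methods on them. General guarantees for regression and for spectral approximation (Avron et al., 2017; Bach, 2017; Rudi and Rosasco, 2017) use polynomially many features for Matérn kernels. The optimal error of quadrature at a fixed noise level is of order $n^{-1/2}$ (see Cai, Lam, and Scarlett, 2022).

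The closest result on quadrature is that of Zhu and Li (2026). For Sobolev smoothness $s$, they obtain squared error $O(1/n)$ and valid coverage from $n^{d/(2s)}$ deterministic features. They also show that this budget is necessary over the class of bounded densities. Our results show that for the standard analytic densities, unadapted random features need exponentially fewer terms and attain the optimal constant.

The closest results on approximation are those of Ming and Yu (2025, 2026), who prove spectral convergence of random feature spaces. In several dimensions they adapt the frequency law to the target. Our Theorem 1 is a statement of the same kind for the fixed Matérn law, with the coefficient bounds that a fixed noise variance demands. Its proof follows the Christoffel function method for least squares (Cohen, Davenport, and Leviatan, 2013; Hampton and Doostan, 2015).

The principle that a plug-in bias is a product of two approximation errors comes from semiparametric statistics (Newey, 1994). Related analyses cover kernel balancing weights (Hirshberg, Maleki, and Zubizarreta, 2019), control variates (Portier and Segers, 2019), and random-weight networks (Ballarin, Gonon, and Grigoryeva, 2026). To our knowledge, the thresholds, their lower bounds, and the separation from the mismatched estimators are new.

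## 3 PRELIMINARIES

### 3.1 BAYESIAN QUADRATURE

Let $U$ be the uniform probability measure on $\mathcal X=[-1,1]^d$, and let $\|\cdot\|_2$ be the norm of $L^2(U)$. The target is $Pf=\int f\,dP$ for a probability measure $P=pU$. The nodes $X=(x_1,\dots,x_n)$ are i.i.d. from $U$, with empirical measure $U_n$. Each observation $y_i$ is $f(x_i)$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$ is fixed.

The prior is $f\sim\mathcal{GP}(0,k)$, where $k$ is a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. With $s=\nu+d/2$,

$$k(x,x')=\int\cos(\omega^T(x-x'))\,d\mu(\omega),\qquad \frac{d\mu}{d\omega}=S(\omega)\propto(2\nu/l^2+|\omega|^2)^{-s}.$$

Its reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ is the Sobolev space of order $s$, with equivalent norm $\|\cdot\|_k$.

For $w\in\mathbb R^n$, define

$$\sigma_w=P-\sum_iw_i\delta_{x_i},\qquad \mathcal E(w)=\sup_{\|f\|_k\le1}|\sigma_wf|,\qquad L(w)=\mathcal E(w)^2+\lambda|w|^2 .$$

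The risk $L(w)$ is the mean squared error of $w^Ty$ under the prior. It is also the worst mean squared error over the unit ball of $\mathcal H_k$.

Let $K$ be the Gram matrix and $z_i=Pk(x_i,\cdot)$ the kernel mean. The BQ posterior has mean $w_*^Ty$ and variance $V$, where

$$w_*=(K+\lambda I)^{-1}z=\arg\min L,\qquad V=L(w_*).$$

Since $L(w)-V$ is the mean square of $(w-w_*)^Ty$, any Gaussian approximation satisfies

$$\mathbb E_y\,\mathrm{KL}\big(\mathcal N(w_*^Ty,V)\,\|\,\mathcal N(w^Ty,V')\big)=\frac12\Big(\log\frac{V'}V+\frac{L(w)}{V'}-1\Big)\ge\frac12\log\frac{L(w)}V. \tag{1}$$

### 3.2 RANDOM FOURIER FEATURES

Draw $\omega_1,\dots,\omega_R$ i.i.d. from $\mu$, independently of $X$, and set

$$\tilde k(x,x')=\frac1R\sum_{r=1}^R\cos(\omega_r^T(x-x')).$$

Replacing $k$ by $\tilde k$ defines $\tilde K,\tilde z,\tilde{\mathcal E}$ and $\tilde L$. The space $\mathcal H_{\tilde k}$ has dimension at most $2R$.

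Write $\chi_\omega(x)=e^{i\omega^Tx}$. The real and imaginary parts of $R^{-1}\sum_ra_r\chi_{\omega_r}$ each have squared $\tilde k$-norm at most $R^{-1}\sum_r|a_r|^2$. The squared norm of a complex function is the sum of those of its two parts.

Probabilities below refer to the nodes and frequencies. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ may change between occurrences and may depend on $d,k,p,\lambda$.

## 4 FEATURE THRESHOLDS

**Definition 1 (GBQ posterior).** The GBQ posterior is $\mathcal N(\tilde w^Ty,\tilde V)$, where $\tilde w=(\tilde K+\lambda I)^{-1}\tilde z$ and $\tilde V=\tilde L(\tilde w)$.

Here the features are integrated exactly against $P$. For the uniform measure, $\tilde w^Ty$ is the estimator of Warren et al. (2022). Their additional sampling of the density is treated in Section 4.4.

### 4.1 POSITIVE-DEFINITE MEASURES

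We assume that $p=p(0)\int\chi_\rho\,d\gamma(\rho)$ on $\mathcal X$, for a symmetric probability measure $\gamma$.

**Definition 2 (Type of a measure).** $P$ has type $\theta=0$ if $\gamma=\delta_0$, that is, if $P=U$. It has type $\theta\in[\frac12,1]$ if $\gamma$ has a density lying between $c\exp(-C|\rho|^{1/\theta})$ and $C\exp(-c|\rho|^{1/\theta})$. In both cases we put

$$\kappa=d+2\nu\theta .$$

A centred Gaussian conditioned on $\mathcal X$ has type $\frac12$. A centred Student-t conditioned on $\mathcal X$ has type $1$, because its Fourier transform is a Matérn function. Arbitrary nondegenerate scale matrices are allowed. From now on, $P$ has type $\theta$.

### 4.2 APPROXIMATING THE MEASURE WITH THE FEATURES OF THE KERNEL

We use two results from the literature.

**Lemma 1 (consequence of Tropp (2015, Theorem 7.7.1)).** *Let $Y_1,\dots,Y_N$ be i.i.d. positive semidefinite operators on a separable Hilbert space, with $\operatorname{tr}Y_i\le1$, mean $T$ and average $\bar Y$. For $0<t\le1$,*

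$$\mathbb P[\,T\not\preceq2\bar Y+tI\,]\le4\big(1+\operatorname{tr}T(T+tI)^{-1}\big)e^{-Nt/10}.$$

The trace in this bound is at most $1/t$, and also at most the dimension of the space.

**Lemma 2 (Brudnyi and Ganzburg, 1973).** *If $A$ is a real polynomial of degree at most $j$ and $E$ is a subset of positive measure of a ball $\mathcal B\subset\mathbb R^d$, then $\sup_{\mathcal B}|A|\le(4d|\mathcal B|/|E|)^j\sup_E|A|$.*

Our first result says that a few random waves can synthesize other waves very accurately.

**Theorem 1 (Synthesis of plane waves).** *There is a constant $C$ with the following property. Let $m\ge2$ be an integer, let $1\le B\le m$, and let $R\ge Cm^dB^{2\nu}\log m$. With probability at least $1-1/m$, there is a continuous family $(h_\rho)_{\rho\in\mathbb R^d}$ in the complexification of $\mathcal H_{\tilde k}$ such that*

$$\|h_\rho-\chi_\rho\|_\infty\le\big(C(B+|\rho|)/m\big)^{m+1}, \tag{2}$$

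$$\|h_\rho\|_{\tilde k}\le\big(C(1+|\rho|/B)\big)^m, \tag{3}$$

$$\|h_\rho\|_{\tilde k}^2\le C(m/B)^d(1+B/\sqrt m)^{2s}\,e^{m|\rho|^2/(2B^2)}. \tag{4}$$

**Corollary 1 (Synthesis of the density).** *There is a constant $C_0\ge1$ such that, if $R\ge C_0(\log n)^\kappa\log\log n$, then w.h.p. some $h\in\mathcal H_{\tilde k}$ satisfies*

$$\|h-p\|_\infty\le C/n,\qquad\|h\|_{\tilde k}^2\le C(\log n)^{\max(d,s)}.$$

The corollary explains the value of $\kappa$. To polynomial accuracy, $p$ has bandwidth $B\approx(\log n)^\theta$. Resolving it takes about $(\log n)^d$ frequencies of that size, and the Matérn law produces each with probability about $B^{-2\nu}$.

### 4.3 THE THRESHOLD

**Theorem 2 (Above the threshold).** *If $R\ge C_0(\log n)^\kappa\log\log n$, then $\mathcal E(\tilde w)=o_P(n^{-1/2})$, and each of*

$$nV,\qquad n\tilde V,\qquad nL(\tilde w)$$

*converges in probability to $\lambda\|p\|_2^2$. In particular, the divergence (1) between the BQ and GBQ posteriors tends to zero in probability.*

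The bias is therefore negligible, and the noise variance $\lambda|\tilde w|^2$ is asymptotic to $\tilde V$. It follows that GBQ credible intervals have asymptotically exact frequentist coverage, uniformly over the unit ball of $\mathcal H_k$.

**Theorem 3 (Below the threshold).** *Let $R=(\log n)^{\alpha+o(1)}$ with $0\le\alpha<\kappa$. Then $\tilde V=O_P(1/n)$. For $\alpha\ne d$,*

$$L(\tilde w)=n^{-\eta+o_P(1)},\qquad \eta=\begin{cases}0,&\alpha<d,\\[1mm] \dfrac{2\nu(1-\theta)}{d+2\nu-\alpha},&d<\alpha<\kappa .\end{cases}$$

*For $\alpha=d<\kappa$, we have $L(\tilde w)\ge n^{-4/5}$ w.h.p.*

We always have $\eta<1$ and $V=O_P(1/n)$. By passing to subsequences, the divergence (1) tends to infinity in probability whenever $R\le(\log n)^{\kappa-\zeta}$ for a fixed $\zeta>0$.

The reported variance gives no warning of this failure. Under the prior, the error has law $\mathcal N(0,L(\tilde w))$, and $\tilde V/L(\tilde w)\to0$. Credible intervals of any fixed level therefore have coverage tending to zero.

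### 4.4 MISMATCHED ESTIMATORS

The two combinations that Warren et al. found unstable are

$$w_{\rm I}=(K+\lambda I)^{-1}\tilde z,\qquad w_{\rm II}=(\tilde K+\lambda I)^{-1}z .$$

For $\theta>0$, their treatment of the measure gives a third estimator. Draw $\rho_1,\dots,\rho_Z$ from $\gamma$, independently of each other and of everything else. Let $\tilde P=\tilde pU$, where $\tilde p(x)\propto\sum_j\cos(\rho_j^Tx)$ is normalized so that $U\tilde p=1$. Then set

$$w_{\rm III}=(\tilde K+\lambda I)^{-1}\big(\tilde P\,\tilde k(x_i,\cdot)\big)_{i\le n}.$$

**Theorem 4 (Cost of a mismatch).** *Let $R\to\infty$.*

1. *If $R=o(n)$, then $1/L(w_{\rm I})$ and $1/L(w_{\rm II})$ are $O_P(R)$.*
2. *If $\theta>0$, $Z\to\infty$ and $Z=o(n)$, then $1/L(w_{\rm III})=O_P(Z)$, however fast $R$ grows.*

*In each case the divergence (1) tends to infinity in probability, whatever variance is reported.*

All proofs are in the supplementary materials.

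## 5 EXAMPLES

Table 1 specializes the theorems to the three standard measures. Its entries are proved asymptotics, and we report no simulations.

*Table 1: Features needed to reproduce the BQ posterior.*

| Measure | GBQ threshold | $w_{\rm I}$, $w_{\rm II}$ | $w_{\rm III}$ |
|---|---|---|---|
| Uniform | $(\log n)^{d+o(1)}$ | fail for $R=o(n)$ | not applicable |
| Gaussian | $(\log n)^{d+\nu+o(1)}$ | fail for $R=o(n)$ | fails for $Z=o(n)$ |
| Student-t | $(\log n)^{d+2\nu+o(1)}$ | fail for $R=o(n)$ | fails for $Z=o(n)$ |

The transitions have different shapes. For the uniform and Student-t measures, the risk jumps directly from $n^{o(1)}$ to its optimal value. For the Gaussian, the exponent $\eta$ jumps from $0$ to $\frac12$ at $\alpha=d$, and then rises continuously to $1$.

For instance, take the Matérn-3/2 kernel in two dimensions with a Gaussian measure. Then $(\log n)^3$ features give risk $n^{-3/4+o_P(1)}$, while $(\log n)^{3.6}$ features reproduce exact BQ.

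## 6 DISCUSSION

With polylogarithmic $R$, the kernel approximation converges only at a logarithmic rate. The posterior of the integral is nevertheless asymptotically exact, and it can be computed in $O(nR^2+R^3)$ operations. For non-uniform measures, a smoother kernel needs *more* features, because it supplies high frequencies less often.

Theorem 4 suggests one change to GBQ: the density should not be sampled. Definition 1 needs only the $R$ numbers $P\chi_{\omega_r}$, which involve no evaluations of $f$. They are products of sinc functions for the uniform measure, and are expressible through the complex error function for a Gaussian with diagonal covariance.

Our results concern fixed dimension, fixed positive noise, and independent nodes and frequencies. We have not optimized the constants or the powers of $\log\log n$. The noiseless case and quasi-random frequencies are not covered.

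## REFERENCES

Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh (2017). "Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees." *ICML*.

Bach, F. (2017). "On the equivalence between kernel quadrature rules and random feature expansions." *JMLR* 18.

Ballarin, G., L. Gonon, and L. Grigoryeva (2026). "Statistical inference with ill-conditioned random weight neural network sieves." arXiv:2611.26410.

Briol, F.-X., C. J. Oates, M. Girolami, and M. A. Osborne (2015). "Frank-Wolfe Bayesian quadrature." arXiv:1506.02681.

Brudnyi, Yu. A. and M. I. Ganzburg (1973). "On an extremal problem for polynomials in $n$ variables." *Math. USSR-Izvestiya* 7.

Cai, X., C. T. Lam, and J. Scarlett (2022). "On average-case error bounds for kernel-based Bayesian quadrature." arXiv:2202.10615.

Cohen, A., M. A. Davenport, and D. Leviatan (2013). "On the stability and accuracy of least squares approximations." *Found. Comput. Math.* 13.

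Hampton, J. and A. Doostan (2015). "Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression." *Comput. Methods Appl. Mech. Engrg.* 290.

Hirshberg, D. A., A. Maleki, and J. R. Zubizarreta (2019). "Minimax linear estimation of the retargeted mean." arXiv:1901.10296.

Ming, P. and H. Yu (2025). "Spectral convergence of random feature method in one dimension." arXiv:2507.07371.

Ming, P. and H. Yu (2026). "Spectral convergence of random feature method in multiple dimensions." arXiv:2609.03401.

Newey, W. K. (1994). "The asymptotic variance of semiparametric estimators." *Econometrica* 62.

O'Hagan, A. (1991). "Bayes–Hermite quadrature." *J. Statist. Plann. Inference* 29.

Portier, F. and J. Segers (2019). "Monte Carlo integration with a growing number of control variates." *J. Appl. Probab.* 56.

Rahimi, A. and B. Recht (2007). "Random features for large-scale kernel machines." *NeurIPS*.

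Rudi, A. and L. Rosasco (2017). "Generalization properties of learning with random features." *NeurIPS*.

Tropp, J. A. (2015). "An introduction to matrix concentration inequalities." *Found. Trends Mach. Learn.* 8.

Warren, H., R. Oliveira, and F. Ramos (2022). "Generalized Bayesian quadrature with spectral kernels." *UAI*, PMLR 180.

Warren, H. and F. Ramos (2024). "Fast Fourier Bayesian quadrature." *AISTATS*, PMLR 238.

Zhu, H. and C. Li (2026). "Scalable Bayesian quadrature via operator-adapted features." arXiv:2610.38212.

---

# Supplementary Materials

Throughout, $n$ is large and

$$\epsilon=\frac\lambda n,\qquad v=\frac{p(X)}n,\qquad \ell=\frac{\log n}{\log\log n},\qquad M=\max\big\{\log n,\ \min(R,n)^{1/(2s)}\big\},\qquad \xi=\frac{M^{2s}}n\le1 .$$

We write $\hat\psi(\omega)=U(\psi\chi_\omega)$ for a function and $\hat\sigma(\omega)=\sigma\chi_\omega$ for a measure. We often use the tail bound $\mu(|\omega|>B)\le CB^{-2\nu}$.

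## A Structure of the GBQ Weights

### A.1 The weights as a trigonometric sum

The rule with weights $v$ is an unbiased Monte Carlo estimator, so $\mathbb EL(v)=\mathbb E\tilde L(v)\le C/n$. Hence $V$ and $\tilde V$ are $O_P(1/n)$ for every choice of $R$.

Define $g_w=\epsilon^{-1}\int\tilde k(\cdot,x)\,d\sigma_w(x)$. Then $\tilde{\mathcal E}(w)=\epsilon\|g_w\|_{\tilde k}$, and $\epsilon\langle g_w,h\rangle_{\tilde k}=\sigma_wh$ for $h\in\mathcal H_{\tilde k}$. Put $g=g_{\tilde w}$. The equation $\lambda\tilde w=\tilde z-\tilde K\tilde w$ gives

$$\tilde w=g(X)/n,\qquad \tilde V=\epsilon^2\|g\|_{\tilde k}^2+\epsilon\,U_n(g^2). \tag{5}$$

### A.2 Comparison with reference weights

Let $w^0$ attain the minimum

$$\Gamma=\min_w\big\{\tilde{\mathcal E}(w)^2+\xi\,\mathcal E(w)^2+\lambda|w-v|^2\big\},$$

and put $\Delta=\tilde w-w^0$.

**Lemma 3.** *For every choice of $R$, we have $\Gamma=O_P(M^d\log M/n^2)$.*

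*Proof.* Work in the RKHS of $k'=\tilde k+\xi k$, with feature map $\varphi(x)=k'(x,\cdot)$. Note that $\|\varphi(x)\|^2\le2$. Define

$$T=U(\varphi\otimes\varphi),\qquad T_n=U_n(\varphi\otimes\varphi),\qquad \Xi=(U-U_n)(p\varphi),$$

and $D(T)=\operatorname{tr}T(T+\epsilon I)^{-1}$. Writing $w=v+a$ turns the minimization into a ridge regression:

$$\Gamma=\min_a\Big\{\Big\|\Xi-\sum_ia_i\varphi(x_i)\Big\|^2+\lambda|a|^2\Big\}=\epsilon\,\langle\Xi,(T_n+\epsilon I)^{-1}\Xi\rangle .$$

We first show that $\mathbb ED(T)\le CM^d$. We may replace $T$ by the integral operator of $k'$ on $L^2(U)$, which has the same nonzero eigenvalues. The functional $D$ is subadditive, and is bounded both by the rank and by the trace divided by $\epsilon$. We split the spectral measure of $k'$ into three parts.

- *Frequencies $|\omega|\le M$.* By Taylor's theorem, $\chi_\omega$ is uniformly within $e^{-M}\le1/n$ of a polynomial of degree at most $CM$. Compute the trace defining $D$ separately on these polynomials and on their orthogonal complement. This bounds the contribution by $CM^d+2n^{-2}/\epsilon$.
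- *Frequencies $|\omega|>M$ of $\xi k$.* These contribute at most $C\xi M^{-2\nu}/\epsilon\le CM^d$.
- *Frequencies $|\omega_r|>M$ of $\tilde k$.* Each contributes at most $\min\{2,1/(R\epsilon)\}$. The expected total is at most $C\min(R,n)M^{-2\nu}\le CM^d$.

Now condition on the frequencies, and apply Lemma 1 to $\varphi(x_i)\otimes\varphi(x_i)/2$ with $t=10(d+1)(\log M)/n\ge\epsilon$. It gives

$$T+\epsilon I\preceq C\log M\,(T_n+\epsilon I),$$

except with probability at most $4(1+D(T))M^{-d-1}$. The expectation of this failure probability tends to zero.

Finally, the conditional mean of $\langle\Xi,(T+\epsilon I)^{-1}\Xi\rangle$ is at most $\|p\|_\infty^2D(T)/n$. Markov's inequality completes the proof. ∎

**Lemma 4.** *For every $h\in\mathcal H_{\tilde k}$,*

$$\epsilon^2\|g-h\|_{\tilde k}^2+\Delta^T(\tilde K+\lambda I)\Delta\le2\Gamma+2\epsilon^2\|h\|_{\tilde k}^2+2\epsilon\|h-p\|_\infty^2 . \tag{6}$$

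*Proof.* Let $\Phi(w)=\epsilon^2\|g_w-h\|_{\tilde k}^2+\lambda|w-h(X)/n|^2$. When the squares are expanded, the cross terms sum to

$$-2\epsilon\,\sigma_wh-2\epsilon\,w^Th(X)=-2\epsilon Ph,$$

which does not depend on $w$. Thus $\Phi-\tilde L$ is constant, so $\tilde w$ minimizes $\Phi$ and

$$\Phi(w^0)=\Phi(\tilde w)+\Delta^T(\tilde K+\lambda I)\Delta .$$

This is at least the left side of (6). By the triangle inequality, $\Phi(w^0)$ is at most the right side. ∎

The cancellation of the cross terms is the step that needs the same kernel in $\tilde K$ and $\tilde z$.

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

Tropp's theorem concerns independent centred Hermitian matrices $Q_i$ with $\lambda_{\max}(Q_i)\le b$ and $\sum_i\mathbb EQ_i^2\preceq\Sigma$. For $u\ge\|\Sigma\|^{1/2}+b/3$, it states that

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iQ_i\Big)\ge u\Big]\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{u^2/2}{\|\Sigma\|+bu/3}\Big).$$

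We may assume $Nt\ge6$, since the bound in Lemma 1 otherwise exceeds one. Add one extra coordinate and take

$$Q_i=\tfrac1N(T+tI)^{-1/2}(T-Y_i)(T+tI)^{-1/2}\oplus0,\qquad \Sigma=\tfrac1{Nt}\big(T(T+tI)^{-1}\oplus1\big).$$

The hypotheses hold with $b=\|\Sigma\|=1/(Nt)$ and $u=\frac12$, and the exponent is $-3Nt/28\le-Nt/10$. The inequality $\sum_iQ_i\preceq\frac12I$ is equivalent to $T\preceq2\bar Y+tI$. In infinite dimensions, apply the argument to increasing finite-rank compressions of the $Q_i$ and pass to the limit. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\tau=B/\sqrt m$, and let $G$ be the density of $\mathcal N(0,\tau^2I)$. Let $H(\omega)$ be the vector of Hermite polynomials of total degree at most $m$ that are orthonormal for $G$. For $0<q<1$, Mehler's formula gives

$$|H(\omega)|^2\le q^{-m}(1-q^2)^{-d/2}\exp\Big(\frac q{1+q}\,\frac{|\omega|^2}{\tau^2}\Big).$$

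The choices $q=e^{-1/m}$ and $q=\frac12(1+|\omega|^2/B^2)^{-1}$ yield, respectively,

$$|H(\omega)|^2\le Cm^{d/2}e^{|\omega|^2/(2\tau^2)},\qquad|H(\omega)|\le\big(C(1+|\omega|/B)\big)^m. \tag{7}$$

Let $\mathcal I=\{r:|\omega_r|\le4\sqrt d\,B\}$, and define

$$Y_r=\mathbf 1_{r\in\mathcal I}\,\frac{G(\omega_r)}{S(\omega_r)}\,H(\omega_r)H(\omega_r)^T .$$

For a polynomial $A$ of degree at most $m$, the Hermite recurrence gives

$$\int|\omega|^2A^2G\le4d(m+1)\tau^2\int A^2G\le8dB^2\int A^2G .$$

So at most half of $\int A^2G$ lies outside the radius $4\sqrt d\,B$, which means that $\mathbb EY_r\succeq I/2$. By (7),

$$\operatorname{tr}Y_r\le C\tau^{-d}m^{d/2}B^{2s}=Cm^dB^{2\nu}=:N_0 .$$

Apply Lemma 1 to $Y_r/N_0$ with $t=1/(4N_0)$. The dimension is at most $(m+1)^d$, so under the hypothesis on $R$ we have $\bar Y\succeq I/8$ with probability at least $1-1/m$.

Let $W=\sup G/S\le C\tau^{-d}(1+\tau)^{2s}$. On the event just described, every $A$ of degree at most $m$ satisfies

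$$A(\rho)^2\le|H(\rho)|^2\int A^2G\le8W|H(\rho)|^2\,\frac1R\sum_{r\in\mathcal I}A(\omega_r)^2 .$$

By duality, there are real coefficients $a_r(\rho)$ such that, for all these $A$,

$$A(\rho)=\frac1R\sum_{r\in\mathcal I}a_r(\rho)A(\omega_r),\qquad\frac1R\sum_{r\in\mathcal I}a_r(\rho)^2\le8W|H(\rho)|^2 .$$

The coefficients of minimal norm are polynomials in $\rho$. Put $h_\rho=R^{-1}\sum_{r\in\mathcal I}a_r(\rho)\chi_{\omega_r}$. The bounds (3) and (4) follow from (7), using $W\le C^m$ for (3).

For fixed $x$, the coefficients reproduce the degree-$m$ Taylor polynomial of $\omega\mapsto\chi_\omega(x)$. Its remainder is at most $(\sqrt d\,|\omega|)^{m+1}/(m+1)!$. Hence

$$\|h_\rho-\chi_\rho\|_\infty\le(C|\rho|/m)^{m+1}+(CB/m)^{m+1}\big(C(1+|\rho|/B)\big)^m,$$

which gives (2). ∎

*Proof of Corollary 1.* If $\theta>0$, choose $c_0>0$ with $\int e^{c_0|\rho|^{1/\theta}}d\gamma<\infty$, and put $b=(c_0^{-1}\log n)^\theta$. If $\theta=0$, put $b=1$. In both cases $\gamma(|\rho|>b)\le C/n$.

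Apply Theorem 1 with $B=Jb$ and $m=\lceil J^{3/2}\log n\rceil$, where $J$ is a large constant. Its hypothesis on $R$ holds once $C_0$ is large enough. Set

$$h=p(0)\operatorname{Re}\int_{|\rho|\le b}h_\rho\,d\gamma(\rho).$$

For $|\rho|\le b$, the base in (2) is at most $CJ^{-1/2}\le1/e$. Thus $\|h-p\|_\infty\le C/n$.

If $\theta=0$, then (4) at $\rho=0$ gives $\|h\|_{\tilde k}^2\le Cm^d$. If $\theta\ge\frac12$ and $|\rho|\le b$, then

$$\frac{m|\rho|^2}{4B^2}\le(\log n)\Big(\frac{|\rho|}b\Big)^{1/\theta}=c_0|\rho|^{1/\theta}.$$

Integrating the square root of (4) now gives $\|h\|_{\tilde k}^2\le Cm^{d(1-\theta)+s(2\theta-1)}\le Cm^s$. ∎

### B.3 Proof of Theorem 2

Only a weak comparison of the two Gram matrices is needed.

**Lemma 5.** *If $R\ge(\log n)^d\log\log n$, then w.h.p.*

$$K\preceq CnM^{-2s}(\log M)^{2s}\,(\tilde K+\lambda I).$$

*Proof.* Suppose first that $R\ge(\log n)^{2s}$, so that $M^{2s}=\min(R,n)$. Condition on the nodes, and apply Lemma 1 to the matrices $n^{-1}[\cos(\omega_r^T(x_i-x_j))]_{ij}$ with $t=20(\log R)/R$. W.h.p.,

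$$K\preceq2\tilde K+20n\frac{\log R}R\,I\preceq2\tilde K+CnM^{-2s}(\log M)I .$$

This suffices, since $2s>1$ and $nM^{-2s}\ge1$.

Otherwise $M=\log n$. Apply Theorem 1 with $B=1$ and $m=\lfloor\ell/8\rfloor$. For a small constant $c$ and all $|\rho|\le cm$, we obtain $\|h_\rho-\chi_\rho\|_\infty\le e^{-m}$ and $\|h_\rho\|_{\tilde k}\le n^{1/4}$. For these $\rho$ and every $a\in\mathbb R^n$,

$$\Big|\sum_ia_i\chi_\rho(x_i)\Big|^2\le2n^{1/2}a^T\tilde Ka+2ne^{-2m}|a|^2 .$$

Integrating against $\mu$ bounds the part of $a^TKa$ that comes from frequencies $|\rho|\le cm$.

Let $K_{\rm hi}$ be the remaining part of $K$. Then $\|K_{\rm hi}\|/n$ is the norm of an empirical covariance operator with bounded features. This operator is within $O_P(n^{-1/2})$ of its mean in Hilbert–Schmidt norm. By Plancherel's theorem, the mean has norm at most $C\sup_{|\omega|>cm}S(\omega)\le Cm^{-2s}$.

Altogether, $K\preceq Cnm^{-2s}(\tilde K+\lambda I)$ w.h.p. Since $m\asymp M/\log M$, the claim follows. ∎

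*Proof of Theorem 2.* Let $a=\max(d,s)$, so that $a<2s$. Insert the function from Corollary 1 into (6). By Lemma 3 and $M^{2s}\le n$,

$$\Gamma+\Delta^T(\tilde K+\lambda I)\Delta=O_P(M^a\log M/n^2)=o_P(1/n).$$

Hence $\tilde{\mathcal E}(\tilde w)^2$ and $|\tilde w-v|^2$ are both $o_P(1/n)$. By Lemma 5,

$$\mathcal E(\tilde w)^2\le\frac{2\Gamma}\xi+2\Delta^TK\Delta=O_P\big(n^{-1}M^{a-2s}(\log M)^{2s+1}\big)=o_P(1/n).$$

Since $n|v|^2=U_n(p^2)\to\|p\|_2^2$, both $nL(\tilde w)$ and $n\tilde V$ converge in probability to $\lambda\|p\|_2^2$.

We have $V\le L(\tilde w)$, so it remains to bound $V$ from below. The function $p$ is smooth and therefore lies in $\mathcal H_k$. For every $w$, the Cauchy–Schwarz inequality gives

$$\|p\|_2^2=\sigma_wp+w^Tp(X)\le L(w)^{1/2}\big(\|p\|_k^2+nU_n(p^2)/\lambda\big)^{1/2}.$$

Thus $nV\ge\lambda\|p\|_2^2-o_P(1)$. ∎

### B.4 Proof of Theorem 3

In this section $R$ is polylogarithmic in $n$. By (5) and $\tilde V=O_P(1/n)$,

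$$\|g\|_{\tilde k}=O_P(\sqrt n),\qquad U_n(g^2)=O_P(1),\qquad\lambda|\tilde w|^2=O_P(1/n). \tag{8}$$

In particular, $\mathcal E(\tilde w)\le1+\sum_i|\tilde w_i|=O_P(1)$. This proves the upper bound on $L(\tilde w)$ whenever $\eta=0$.

For the lower bounds, we construct integrands that are almost orthogonal to every feature but not to $p$.

**Step 1: sampling error.** Apply Lemma 1 in $\mathcal H_{\tilde k}$ with $t=20(\log n)/n$. W.h.p. it gives

$$\|g\|_2^2\le2U_n(g^2)+t\|g\|_{\tilde k}^2=O_P(\log n).$$

Let $\psi$ depend only on the frequencies, with $\|\psi\|_\infty\le1$. For an $L^2(U)$-orthonormal basis $(f_j)$ of $\mathcal H_{\tilde k}$, the sum $\sum_j|(U_n-U)(\psi f_j)|^2$ has mean at most $2R/n$. Consequently,

$$|(U_n-U)(\psi g)|=O_P\big(\sqrt{R\log n/n}\big). \tag{9}$$

**Step 2: integrands from polynomials.** Let $m\ge m_0:=\lceil s+d\rceil+1$ and $1\le b\le m$. Let $A$ be a real even polynomial of degree at most $m$, depending only on the frequencies, with $|A|\le1$ on the ball $\{|\omega|\le b\}$.

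Let $\phi$ be the density, relative to $U$, of a sum of $2m$ independent uniform vectors on $[-\frac1{2m},\frac1{2m}]^d$. Then

$$\hat\phi(\omega)=\prod_{j=1}^d\Big(\frac{\sin(\omega^{(j)}/2m)}{\omega^{(j)}/2m}\Big)^{2m}\in[0,1].$$

The function $\psi=A(i\nabla)\phi$ is real and supported in $\mathcal X$, and $\hat\psi=A\hat\phi$.

The Chebyshev growth bound along lines through the origin gives $|A(\omega)|\le(2|\omega|/b)^m$ for $|\omega|\ge b$. Therefore

$$|\hat\psi(\omega)|\le(4m\sqrt d/b)^m\,\min\{1,\,2m\sqrt d/|\omega|\}^m .$$

Since $\|\psi\|_\infty\le C\int|\hat\psi|$ and $\|\psi\|_k^2\le C\int|\hat\psi|^2/S$, both norms are at most $(Cm/b)^m$. We also have

$$P\psi=p(0)\int\hat\psi\,d\gamma,\qquad|U(\psi g)|\le\|g\|_{\tilde k}\max_r|\hat\psi(\omega_r)| .$$

By (5), $\sigma_{\tilde w}\psi=P\psi-U_n(\psi g)$. Normalizing $\psi$ and applying (9) gives

$$\mathcal E(\tilde w)\ge\Big(\frac b{Cm}\Big)^m\Big[p(0)\!\int\! A\hat\phi\,d\gamma-\|g\|_{\tilde k}\max_r|A(\omega_r)|\Big]-O_P\big(n^{-1/2+o(1)}\big). \tag{10}$$

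We will also use a dimension count. Any $N$ points of $\mathbb R^d$ are zeros of a nonzero real even polynomial of degree at most $CN^{1/d}$.

**Step 3: the uniform measure.** Here $\alpha<d$. Put $\varrho=(\log n)^{-d}$. Let $\omega_1',\dots,\omega_R'$ be i.i.d. from $\mu$, and let $\omega_0$ be independent of them and uniform on the ball of radius $\varrho$.

Choose $A_0$ of degree $j\le CR^{1/d}$ that vanishes at every $\omega_r'$, normalized by $\sup_{|\omega|\le2}|A_0|=1$. By Lemma 2, with probability at least $1-2^d\varrho$,

$$|A_0(\omega_0)|\ge(\varrho^{d+1}/4d)^j=n^{-o(1)}.$$

The polynomial $A(\omega)=A_0(\omega_0+\omega)A_0(\omega_0-\omega)$ is even and bounded by one on the unit ball. It vanishes at every $\omega_r'-\omega_0$, and $A(0)\ge n^{-o(1)}$.

The joint law of $(\omega_r'-\omega_0)_r$ is within total variation distance $R\varrho\|\nabla S\|_{L^1}\to0$ of $\mu^{\otimes R}$. So w.h.p. such a polynomial also exists for the actual frequencies. Applying (10) with $b=1$ and $m=O(R^{1/d})$ gives $\mathcal E(\tilde w)\ge n^{-o(1)}$ w.h.p.

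**Step 4: a general bound for $\theta\ge\frac12$.** Let $m$ be even, let $b=m^\theta$, and let $0\le B\le b$. Choose an even polynomial $A_0$, of degree $j$, that vanishes at every $\omega_r$ with $|\omega_r|>B$. Normalize it by $\sup_{|\omega|\le b}|A_0|=1$. If $2j<m$, set

$$A(\omega)=(|\omega|/b)^{m-2j}A_0(\omega)^2\ge0 .$$

Then $\max_rA(\omega_r)\le(B/b)^{m-2j}$.

By Lemma 2, $|A_0|\ge(16d)^{-j}$ on at least three quarters of the ball of radius $b$. Also $|\omega|\ge b/2$ on at least half of this ball. Hence $A\ge c^m$ on at least a quarter of it. Throughout the ball, $\hat\phi$ and the density of $\gamma$ are both at least $c^m$.

Because $A\hat\phi\ge0$ everywhere and $\gamma$ is a positive measure, it follows that $\int A\hat\phi\,d\gamma\ge c^m$. So (10) becomes

$$\mathcal E(\tilde w)\ge(Cm^{1-\theta})^{-m}\big[c^m-\|g\|_{\tilde k}(B/m^\theta)^{m-2j}\big]-O_P\big(n^{-1/2+o(1)}\big). \tag{11}$$

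If $\alpha<d$, take $B=0$ and $m=O(R^{1/d})$ with $m>2j$. This gives $\mathcal E(\tilde w)\ge n^{-o(1)}$ w.h.p., as claimed.

Otherwise, write $\alpha=d+2\nu\beta$ with $0\le\beta<\theta$. For a constant $u>0$, take $m\sim u\ell$, so that $m^m=n^{u+o(1)}$ and $C^m=n^{o(1)}$. Take $B=m^{\beta+\zeta}$ with $\zeta>0$ small. The expected number of frequencies beyond $B$ is at most $m^{d-2\nu\zeta+o(1)}$, so w.h.p. we can choose $j=o(m)$.

Now fix constants $a$ and $u$ with $a<u(\theta-\beta)$ and $u(1-\theta)<\frac12$. If $\zeta$ is small enough, (11) shows that w.h.p. the following implication holds:

$$\|g\|_{\tilde k}\le n^a\quad\Longrightarrow\quad\mathcal E(\tilde w)\ge n^{-u(1-\theta)-o(1)}. \tag{12}$$

**Step 5: the case $\theta=1$.** Take $a=1$ and $u>1/(1-\beta)$. By (8) and (12), $\mathcal E(\tilde w)\ge n^{-o(1)}$ w.h.p.

**Step 6: the case $0<\beta<\theta<1$.** Put $u_0=1/(2-2\beta)$. Then

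$$2u_0(1-\theta)=\eta,\qquad \tfrac12-u_0(1-\theta)=u_0(\theta-\beta).$$

Apply Theorem 1 with $m\sim u_0\ell$ and $B=m^{\beta-\zeta}$, and let $h=p(0)\operatorname{Re}\int h_\rho\,d\gamma$. Definition 2 implies $\int|\rho|^jd\gamma\le(Cj^\theta)^j$. So (2) and (3) give

$$\|h-p\|_\infty\le n^{-u_0(1-\theta)+o(1)},\qquad\|h\|_{\tilde k}\le n^{u_0(\theta-\beta+\zeta)+o(1)}.$$

Insert these bounds into (6) and use Lemma 3. Since $\zeta>0$ is arbitrary,

$$\|g\|_{\tilde k}\le n^{u_0(\theta-\beta)+o_P(1)},\qquad n|\Delta|^2\le n^{-\eta+o_P(1)}.$$

The first bound lets us apply (12) with any $u$ slightly larger than $u_0$. This yields $\mathcal E(\tilde w)^2\ge n^{-\eta-o_P(1)}$. The second bound, together with $K\preceq nI$, yields

$$\mathcal E(\tilde w)^2\le2\Gamma/\xi+2n|\Delta|^2\le n^{-\eta+o_P(1)}.$$

By (8), we conclude that $L(\tilde w)=n^{-\eta+o_P(1)}$.

**Step 7: the case $\beta=0$, $\theta<1$.** Write $\approx$ for equality up to $O_P(n^{-1/2+o(1)})$. Using (9) with $\psi$ proportional to $p$, and then $U_n((p-g)^2)\ge0$, we get

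$$\epsilon\|g\|_{\tilde k}^2=\sigma_{\tilde w}g\approx U_n\big(g(p-g)\big)\le U_n\big(p(p-g)\big)\approx\sigma_{\tilde w}p\le\|p\|_k\,\mathcal E(\tilde w).$$

So w.h.p., the inequality $\mathcal E(\tilde w)\le n^{-0.4}$ implies $\|g\|_{\tilde k}\le n^{0.31}$.

Take $u=0.35/(1-\theta)$, for which $u\theta\ge0.35$. Then (12) gives $\mathcal E(\tilde w)\ge n^{-0.35-o(1)}$, which contradicts $\mathcal E(\tilde w)\le n^{-0.4}$. Hence $L(\tilde w)\ge n^{-4/5}$ w.h.p. ∎

### B.5 Proof of Theorem 4

Let $F=\int k(x,\cdot)\,dU_n(x)$ and $\tilde F=\int\tilde k(x,\cdot)\,dU_n(x)$. Averaging the $n$ linear equations that define each estimator gives

$$\begin{aligned}
P\tilde F-PF&=-\sigma_wF+\epsilon\textstyle\sum_iw_i&&\text{for }w=w_{\rm I},\\
PF-P\tilde F&=-\sigma_w\tilde F+\epsilon\textstyle\sum_iw_i&&\text{for }w=w_{\rm II},\\
(\tilde P-P)\tilde F&=-\sigma_w\tilde F+\epsilon\textstyle\sum_iw_i&&\text{for }w=w_{\rm III}.
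\end{aligned} \tag{13}$$

**The right sides.** We claim that each is at most $O_P(1)\,(L(w)^{1/2}+n^{-1/2})$ in absolute value. This is clear for $\epsilon\sum_iw_i$. It holds for $\sigma_wF$ because $\|F\|_k\le1$.

The function $\tilde F$ is the average over $r$ of $\operatorname{Re}\big(\overline{\hat U_n(\omega_r)}\chi_{\omega_r}\big)$. Split it as $\tilde F_{\rm lo}+\tilde F_{\rm hi}$, according to whether $|\omega_r|\le n^{1/d}$. We use three facts:

- $\mathbb E|\hat U_n(\omega)|^2\le|\hat U(\omega)|^2+1/n$;
- $\hat U\in L^2(\mathbb R^d)$;
- $\|\chi_\omega\|_k^2\le C/S(\omega)$, as one sees by multiplying $\chi_\omega$ by a fixed smooth cutoff.

They give

$$\big(\mathbb E\|\tilde F_{\rm lo}\|_k\big)^2\le C\int_{|\omega|\le n^{1/d}}\big(|\hat U|^2+\tfrac1n\big)\,d\omega\le C,$$

$$\big(\mathbb E\|\tilde F_{\rm hi}\|_\infty\big)^2\le\int_{|\omega|>n^{1/d}}\big(|\hat U|^2+\tfrac1n\big)S\,d\omega\le\frac Cn .$$

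The claim now follows from

$$|\sigma_w\tilde F|\le\mathcal E(w)\|\tilde F_{\rm lo}\|_k+(1+\sqrt n\,|w|)\|\tilde F_{\rm hi}\|_\infty .$$

**The left sides for $w_{\rm I}$ and $w_{\rm II}$.** Since $\mathbb E|\hat U_n-\hat U|\le n^{-1/2}$,

$$P\tilde F-PF=\frac1R\sum_r(\hat U\hat P)(\omega_r)-\int\hat U\hat P\,d\mu+O_P(n^{-1/2}).$$

The function $\hat U\hat P$ is real, bounded and continuous. It equals one at the origin and vanishes at infinity, so it has positive variance under $\mu$.

When $R\to\infty$ and $R=o(n)$, the variable $\sqrt R\,(P\tilde F-PF)$ therefore has a nondegenerate normal limit. By (13), $R\,L(w)$ is bounded away from zero in probability.

**The left side for $w_{\rm III}$.** Let $F_\infty=\int k(x,\cdot)\,dU(x)$ and $F_0=F_\infty-PF_\infty$. We have $\|\tilde F-F_\infty\|_2=o_P(1)$ and $\|\tilde p-p\|_2=O_P(Z^{-1/2})$. Hence

$$(\tilde P-P)\tilde F=\frac{Z^{-1}\sum_j\hat F_0(\rho_j)}{Z^{-1}\sum_j\hat U(\rho_j)}+o_P(Z^{-1/2}).$$

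The denominator tends to $1/p(0)>0$. The summands of the numerator are bounded and have mean $PF_0/p(0)=0$.

The function $F_0$ is even. It is also nonconstant: $k$ is strictly radially decreasing, so $F_\infty$ is larger at the centre of $\mathcal X$ than at a corner. Thus $\hat F_0$ is real, continuous and not identically zero. Since $\gamma$ has a positive density, the summands have positive variance.

It follows that $\sqrt Z\,(\tilde P-P)\tilde F$ has a nondegenerate normal limit. By (13) and $Z=o(n)$, the product $Z\,L(w_{\rm III})$ is bounded away from zero in probability.

In all three cases, $V=O_P(1/n)$ implies $L(w)/V\to\infty$ in probability. The final assertion follows from (1). ∎
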